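\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rb}{\bar r}
\newcommand{\pit}{\tilde\pi}
\newcommand{\Mt}{\tilde M}

\title{A Short Proof of the Variational Regret Bound\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortner, Gajane, and Auer showed that Variation-aware UCRL with restarts has
regret $\tilde O(V^{1/3}T^{2/3}DS\sqrt A)$ in a Markov decision process whose
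rewards and transition probabilities change with total variation $V$. We give a
short, self-contained proof for the same algorithm and the same notion of
regret, with a smaller constant. Once rewards are shaped by the value vector
that the algorithm computes, the learner's state-action pair is at each step
nearly the best of all pairs, and the regret can be summed as for a bandit. We
also supply a $\sqrt T$ term that the original statement needs when $V$ is very
small.
\end{abstract}

\section{INTRODUCTION}

When a Markov decision process (MDP) changes over time, old observations become
misleading. A learner can respond by widening its confidence intervals and by
discarding its data from time to time. \citet{oga} analyzed an algorithm that
does both. For $S$ states, $A$ actions, diameter $D$, and variation $V$, they
bounded its regret after $T$ steps by $\tilde O(V^{1/3}T^{2/3}DS\sqrt A)$.

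The benchmark is the best time-dependent policy. That policy and the learner are
usually in different states, so their rewards cannot be compared step by step.
The original proof therefore relates each of them, by a separate argument, to
the average reward of an optimistic MDP.

\subsection{MAIN CONTRIBUTION}

We make a step-by-step comparison possible, by means of two observations.

First, let $h$ be the vector produced by the algorithm's value iteration, and
add $h(s')-h(s)$ to the reward for a move from $s$ to $s'$. Up to the width of
its confidence intervals, the learner's pair then has the largest mean reward
among \emph{all} state-action pairs. Hence it no longer matters where the
optimal policy is. Along any trajectory the added terms telescope, at a cost of
$D$ per episode.

Second, this cost needs no estimate of its own. Each completed episode
contributes at least $1$ to the sum of the normalized confidence widths, which
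has to be bounded anyway.

The first observation removes the Poisson equation, the perturbation bound, and
the comparison of $T$-step and average rewards
\citep[Lemmas 5, 9, and 10]{oga}. It applies to all $T$ steps at once, so it
also removes the regret theorem for a single phase (their Theorem 11) and the
union bound over the states of the optimal policy. The second observation
removes the logarithmic bound on the number of episodes (their Lemma 12) and the
treatment of lower-order terms borrowed from \citet[Appendix C.4]{jaksch}. Three
short lemmas remain, and we prove them in full. The only results we quote are
the Azuma--Hoeffding inequality and the optional stopping theorem.

\subsection{RELATED WORK}

\citet{jaksch} introduced UCRL2 and extended value iteration. Bounding the span
of the value vector by the diameter, telescoping it along the learner's
trajectory, and summing confidence widths are their ideas; see also
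\citet[Chapter 38]{ls} and \citet{fruit}. Our confidence argument follows
\citet{oga}, with the union bound over subsets of \citet{weissman}. The closing
calculation for the restart schedule is also that of \citet{oga}.

\citet{ng} introduced potential-based reward shaping, and \citet{dai} studied
its effect on regret bounds for UCRL2. That a bound on all shaped rewards bounds
the reward of every policy is the weak duality of average-reward MDPs
\citep[Chapter 8]{puterman}. Here it is applied to the learner's random sequence
of value vectors.

\citet{besbes} established the rate $V^{1/3}T^{2/3}$ for bandits.
\citet{gajane} treat abruptly changing MDPs with a sliding window.
\citet{cheung} and \citet{wei} obtain variational bounds for other algorithms,
which need less information about the variation. Proposition~2 of \citet{cheung}
is a one-step inequality close to our Lemma~\ref{lem:step}(c). Their benchmark
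is the sum of the optimal average rewards, which a further proposition connects
to the optimal policy. For the theorem considered here we know of no earlier
proof besides the original one.

\section{SETTING}

Let $M_t=(\rb_t,p_t)$, $t=1,2,\dots$, be a fixed sequence of MDPs with a common
set $\cS$ of $S$ states and a common set of $A$ actions. At step $t$ the learner
is in state $s_t$ and picks an action $a_t$. Let $\cF_t$ denote the history up
to and including this choice. Given $\cF_t$, the reward $r_t\in[0,1]$ has mean
$\rb_t(s_t,a_t)$, and $s_{t+1}$ has distribution $p_t(\cdot|s_t,a_t)$.

Each $M_t$ has \emph{diameter} at most $D$, where $D\ge1$. That is, if the
dynamics are frozen at $p_t$, then for any two states some policy leads from the
first to the second in expected time at most $D$. The \emph{regret} is
\[
  R_T:=v_T^*(s_1)-\sum_{t=1}^T r_t ,
\]
where $v_T^*(s_1)$ is the largest expected $T$-step reward of a time-dependent
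policy started in $s_1$.

\subsection{DEFINITION OF VARIATION}

The \emph{variation} is $V:=V^r+V^p$, where
\[
  V^r:=\sum_{t=1}^{T-1}\max_{s,a}\big|\rb_{t+1}(s,a)-\rb_t(s,a)\big|,\qquad
  V^p:=\sum_{t=1}^{T-1}\max_{s,a}\big\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\big\|_1 .
\]
The algorithm divides time into phases. We write $V_i^r$ and $V_i^p$ for the
parts of these sums with both $t$ and $t+1$ in phase $i$, and put
$V_i:=V_i^r+V_i^p$. Thus $\sum_iV_i\le V$.

\section{ALGORITHM}

Algorithm~\ref{alg} combines Algorithms 1 and 2 of \citet{oga}, with the
variation parameters set to their true values as in their main theorem. We
number the episodes consecutively across phases. If $V=0$, there is a single
phase.

\begin{algorithm}[ht]
\caption{Variation-aware UCRL with restarts, confidence parameter $\delta\in(0,1)$}
\label{alg}
\begin{algorithmic}[1]
\FOR{phase $i=1,2,\dots$, starting at step $\tau_i$ and lasting
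     $\theta_i:=\lceil i^2/V^2\rceil$ steps}
\STATE Discard all data, reset the phase clock to $1$, and put
       $\delta_i:=\delta/(2\tau_i^2)$.
\FOR{each episode $k$ of the phase, starting at time $t_k$ on the phase clock}
\STATE Let $N_k(s,a)$ count the earlier visits to $(s,a)$ in this phase. Let
       $\hat r_k(s,a)$ and $\hat p_k(\cdot|s,a)$ be the empirical mean reward and
       next-state distribution of these visits (zero if there are none). Put
       \[
         N_k^+(s,a):=\max\{1,N_k(s,a)\},\qquad
         \beta_k(s,a):=\sqrt{8\log(8SAt_k^3/\delta_i)/N_k^+(s,a)} .
       \]
\STATE Let $\cM_k$ consist of the \emph{plausible} MDPs $(r,p)$, those with
       rewards in $[0,1]$ and, for all $(s,a)$,
       \begin{align*}
         |r(s,a)-\hat r_k(s,a)|&\le V_i^r+\beta_k(s,a),\\
         \|p(\cdot|s,a)-\hat p_k(\cdot|s,a)\|_1&\le V_i^p+\sqrt S\,\beta_k(s,a).
       \end{align*}
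\STATE Compute a policy $\pit_k$ and an MDP $\Mt_k\in\cM_k$ by extended value
       iteration.
\STATE \label{line:stop} Follow $\pit_k$ until the phase ends, or until the pair
       $(s,a)$ about to be played has already been played $N_k^+(s,a)$ times in
       this episode.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Extended value iteration \citep[Section 3.1.2]{jaksch} starts from $u=0$ and
applies the map
\[
  (\cB_ku)(s):=\max_a\max_{(r,p)\in\cM_k}
     \Big\{r(s,a)+\sum_{s'}p(s'|s,a)\,u(s')\Big\}
\]
until the entries of $\cB_ku-u$ differ by at most $1/\sqrt{t_k}$. It returns the
maximizing actions as $\pit_k$ and the maximizing rewards and transition
probabilities as $\Mt_k$. Let $h_k$ be the final $u$, shifted to have minimum
$0$, and let $g_k$ be the largest entry of $\cB_kh_k-h_k$. Then $g_k\le1$.
Indeed, $\cB_ku\le u+1$ holds for $u=0$ and passes from each iterate to the next,
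since $\cB_k$ is monotone and commutes with adding constants.

Define the \emph{shaped reward} of an MDP $M=(r,p)$ in episode $k$ by
\[
  q_k^M(s,a):=r(s,a)+\sum_{s'}p(s'|s,a)\,h_k(s')-h_k(s).
\]
In this notation, the definition of $g_k$ and the stopping rule read
\begin{align}
  q_k^M(s,a)&\le g_k\le 1
     &&\text{for all $M\in\cM_k$ and all $s,a$,}\label{eq:upper}\\
  q_k^{\Mt_k}(s,\pit_k(s))&\ge g_k-1/\sqrt{t_k}
     &&\text{for all $s$.}\label{eq:lower}
\end{align}
We use nothing else about the planning step. \citet{oga} take the iteration to
be exact, so that $\cB_kh_k=h_k+g_k$ and $g_k\le1$ is the optimistic average
reward. This is a special case of \eqref{eq:upper} and \eqref{eq:lower}.

Their main theorem \citep[Theorem 3]{oga} states that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:oga}
  R_T\le 74\,V^{1/3}T^{2/3}DS\sqrt{A\log(16S^2AT^5/\delta)} .
\end{equation}

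\section{MAIN RESULT}

\begin{theorem}\label{thm:main}
For every $T$, with probability at least $1-\delta$, Algorithm~\ref{alg}
satisfies
\[
  R_T\le\max\big\{64\,V^{1/3}T^{2/3},\;32\sqrt T\big\}\cdot
        DS\sqrt{A\log(16SAT^5/\delta)} .
\]
\end{theorem}

This implies \eqref{eq:oga} whenever $V^2T\ge1/150$, because $(32/74)^6<1/150$.
The argument of \citet{oga} establishes \eqref{eq:oga} for $V^2T\ge1/3$. For
smaller $V$ it yields a bound of order $\sqrt T$, which Theorem~\ref{thm:main}
implies as well. Some such term is necessary: no algorithm satisfies
\eqref{eq:oga} for all $V>0$ (Section~\ref{sec:disc}).

\section{ANALYSIS}

Since $R_T\le T$, we may assume $T\ge2$ and $V\le T$. Only steps $t\le T$ are
considered. They fall into $m$ phases and $K$ episodes, and $k(t)$ is the
episode of step $t$. Put
\[
  n_t:=N_{k(t)}^+(s_t,a_t),\qquad
  L:=\log(16SAT^5/\delta)\ge4,\qquad
  C:=D\sqrt{SL}\ge2D .
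\]
We use the following form of the Azuma--Hoeffding inequality.

\begin{lemma}[{\citealp{hoeffding}; see \citealp[Lemma A.7]{cbl}}]\label{lem:ah}
Let $Y_1,\dots,Y_n\in[0,c]$ be adapted to a filtration $(\cG_j)$, and let $x>0$.
Each of the two sums $\pm\sum_{j=1}^n\big(Y_j-\E[Y_j|\cG_{j-1}]\big)$ exceeds
$c\sqrt{nx/2}$ with probability at most $e^{-x}$.
\end{lemma}

\subsection{OPTIMISM}

\begin{lemma}\label{lem:conf}
The event $\cE$ that $M_t\in\cM_{k(t)}$ for all $t$ has probability at least
$1-\delta/2$.
\end{lemma}

\begin{proof}
Fix a phase $i$, a pair $(s,a)$, and $n\ge1$, and put
$\ell:=\log(8SAn^3/\delta_i)$. If the phase has at least $n$ visits to $(s,a)$,
let $\hat r,\hat p$ be the estimates from the first $n$ of them. Let
$r^\circ,p^\circ$ be the averages of $\rb_t(s,a)$ and $p_t(\cdot|s,a)$ over the
same visits.

Apply Lemma~\ref{lem:ah} along the visits, with $\cG_{j-1}$ the history at the
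$j$-th visit and $Y_j:=0$ if that visit does not occur. First let $Y_j$ be the
reward, with $x=16\ell$. Then, for each $B\subseteq\cS$, let $Y_j$ indicate that
the next state lies in $B$, with $x=4S\ell$. As
$\|\hat p-p^\circ\|_1=2\max_B(\hat p(B)-p^\circ(B))$, the probability that $n$
visits occur and one of the inequalities
\begin{equation}\label{eq:conc}
  |\hat r-r^\circ|\le\sqrt{8\ell/n},\qquad
  \|\hat p-p^\circ\|_1\le\sqrt{8S\ell/n}
\end{equation}
fails is at most
$2e^{-16\ell}+2^Se^{-4S\ell}\le e^{-\ell}\le\delta/(16SAi^2n^3)$, where we used
$\tau_i\ge i$. The sum over $i,s,a,n$ is less than $\delta/2$.

Suppose that no failure occurs, and let step $t$ lie in episode $k$ of phase
$i$. Take $n=N_k(s,a)\le t_k$. If $n=0$, the constraints on $(s,a)$ are vacuous,
since $\beta_k(s,a)\ge1$. Otherwise the bounds in \eqref{eq:conc} are at most
$\beta_k(s,a)$ and $\sqrt S\beta_k(s,a)$. Being averages over steps of phase
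$i$, $r^\circ$ and $p^\circ$ are within $V_i^r$ and $V_i^p$ of $\rb_t(s,a)$ and
$p_t(\cdot|s,a)$. The triangle inequality gives $M_t\in\cM_k$.
\end{proof}

\subsection{A SINGLE STEP}

Let $q_t:=q_{k(t)}^{M_t}$ be the true shaped reward at step $t$. The learner
nearly maximizes it over all pairs.

\begin{lemma}\label{lem:step}
On $\cE$, the following hold for each step $t$, in episode $k$ of phase $i$:
\begin{enumerate}
\item[(a)] $q_t(s,a)\le g_k$ for all $s,a$;
\item[(b)] $0\le h_k(s)\le D$ for all $s$;
\item[(c)] $q_t(s_t,a_t)\ge g_k-C\big(V_i+9/\sqrt{n_t}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:upper} for $M=M_t$.

Since $\rb_t\ge0$ and $g_k\le1$, part (a) shows that no action of $M_t$ raises
$h_k$ by more than $1$ in expectation. So along a trajectory $x_0,x_1,\dots$ of
any policy in the frozen MDP $M_t$, the sequence $h_k(x_j)-j$ is a
supermartingale with bounded increments. Start where $h_k=0$ and travel to $s$
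in expected time at most $D$. Optional stopping gives $h_k(s)\le D$, which is (b).

By (b), the means of $h_k$ under two distributions differ by at most $D/2$ times
their $\ell_1$-distance. Both $M_t$ and $\Mt_k$ are plausible. Hence, with
$\beta:=\beta_k(s_t,a_t)\le\sqrt{8L/n_t}$,
\[
  q_k^{\Mt_k}(s_t,a_t)-q_t(s_t,a_t)
  \le 2(V_i^r+\beta)+D(V_i^p+\sqrt S\beta)
  \le C\big(V_i+3\sqrt{8/n_t}\big).
\]
Now (c) follows from \eqref{eq:lower}, because
$1/\sqrt{t_k}\le1/\sqrt{n_t}\le C/(2\sqrt{n_t})$ and $3\sqrt8+\frac12<9$.
\end{proof}

\subsection{WIDTHS AND EPISODES}

\begin{lemma}\label{lem:count}
The sum $W:=\sum_{t=1}^T1/\sqrt{n_t}$ satisfies $W\le\sqrt{8SAmT}$ and
$K\le m+W$.
\end{lemma}

\begin{proof}
If step $t$ is the $j$-th visit to $(s_t,a_t)$ in its phase, then $j\le2n_t$ by
line~\ref{line:stop} of the algorithm. So a pair visited $z$ times in a phase
contributes at most $\sum_{j\le z}\sqrt{2/j}\le\sqrt{8z}$ to $W$. The $SAm$
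numbers $z$ add up to $T$, and Cauchy--Schwarz gives the first claim.

At most $m$ episodes are cut off by the end of a phase or by the horizon. In any
other episode $k$, some pair is played $n=N_k^+(s,a)$ times. These steps
contribute $n/\sqrt n\ge1$ to $W$.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:main}}

On $\cE$, telescoping within each episode and Lemma~\ref{lem:step}(b) show that
\emph{every} sequence of states $x_1,\dots,x_{T+1}$ satisfies
\begin{equation}\label{eq:tele}
  \Big|\sum_{t=1}^T\big(h_{k(t)}(x_{t+1})-h_{k(t)}(x_t)\big)\Big|\le DK .
\end{equation}
We apply this to the optimal policy and then to the learner.

Fix a run of the learner in $\cE$. This fixes $K$ and all $h_{k(t)}$, $g_{k(t)}$,
and $q_t$. Let $(s_t^*,a_t^*)$ be an independent run of the optimal policy, and
let $\E^*$ average over that run only. By \eqref{eq:tele} and
Lemma~\ref{lem:step}(a),
\begin{equation}\label{eq:opt}
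  v_T^*(s_1)=\E^*\sum_t\rb_t(s_t^*,a_t^*)
  \le\E^*\sum_tq_t(s_t^*,a_t^*)+DK
  \le\sum_tg_{k(t)}+DK .
\end{equation}

For the learner, apply Lemma~\ref{lem:ah}, without conditioning on $\cE$, to
$Y_t:=r_t+\min\{h_{k(t)}(s_{t+1}),D\}\in[0,2D]$. Outside an event of probability
at most $e^{-L}\le\delta/2$, we have
$\sum_tY_t\ge\sum_t\E[Y_t|\cF_t]-D\sqrt{2TL}$. Assume from now on that this
inequality and $\cE$ both hold, which has probability at least $1-\delta$. The
vector $h_{k(t)}$ is determined by $\cF_t$ and is not affected by the truncation,
so $\E[Y_t|\cF_t]=q_t(s_t,a_t)+h_{k(t)}(s_t)$. By \eqref{eq:tele},
\begin{equation}\label{eq:learner}
  \sum_tr_t\ge\sum_t\big(Y_t-h_{k(t)}(s_t)\big)-DK
  \ge\sum_tq_t(s_t,a_t)-D\sqrt{2TL}-DK .
\end{equation}

Subtract \eqref{eq:learner} from \eqref{eq:opt} and use Lemma~\ref{lem:step}(c).
No phase has more than $\theta:=\min\{T,\theta_m\}$ steps, so the terms $V_i$
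add up to at most $\theta V$. With $2D\le C$, Lemma~\ref{lem:count},
$m\le\sqrt{mT}$, and $10\sqrt8+1+\sqrt2<31$, we get
\begin{equation}\label{eq:final}
  R_T\le C\big(\theta V+9W+K+\sqrt{2T}\big)
     \le DS\sqrt{AL}\,\big(\theta V+31\sqrt{mT}\big).
\end{equation}

It remains to insert the schedule. For $V>0$ we have
$T>\sum_{i<m}i^2/V^2\ge(m-1)^3/(3V^2)$, so $m\le1+(3V^2T)^{1/3}$. This also
holds for $V=0$.

If $3V^2T<1$, then $m=1$ and $\theta V\le TV\le\sqrt T$. The last bracket in
\eqref{eq:final} is at most $32\sqrt T$.

Otherwise $m\le2(3V^2T)^{1/3}\le3V^{2/3}T^{1/3}$, and so
$\theta V\le m^2/V+V\le10\,V^{1/3}T^{2/3}$. The bracket is at most
$(10+31\sqrt3)V^{1/3}T^{2/3}\le64\,V^{1/3}T^{2/3}$. \qed

\section{DISCUSSION AND EXTENSIONS}\label{sec:disc}

The proof uses only that $V_i^r$ and $V_i^p$ bound the variation within phase
$i$, and that $\sum_{i\le m}V_i\le V$. Theorem~\ref{thm:main} therefore remains
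true when the algorithm is run with any fixed upper bounds that have these
properties.

The benchmark enters only through \eqref{eq:opt}, where the optimal policy may
start in any state. Moreover, summing Lemma~\ref{lem:step}(a) along a long
trajectory of the frozen MDP $M_t$ shows that its optimal average reward
$\rho^*(M_t)$ is at most $g_{k(t)}$. So the same bound holds for
$\sum_t(\rho^*(M_t)-r_t)$, the regret considered by \citet{jaksch}.

We have taken plausible MDPs to have rewards in $[0,1]$, like the true ones. If
the reward intervals are not clipped, $g_k$ may exceed $1$, but the theorem
still holds. In such an episode the proof of Lemma~\ref{lem:step}(b) gives
$h_k\le g_kD$. Replace $(h_k,g_k)$ by $(h_k/g_k,1)$ for the learner and by
$(0,1)$ for the optimal policy. The first choice preserves \eqref{eq:lower},
since optimistic rewards are nonnegative, and hence satisfies (b) and (c). The
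second satisfies (a) and (b). The rest of the proof is unchanged.

Finally, the following example shows why \eqref{eq:oga} needs a correction for
very small $V$.

\medskip\noindent\textbf{Example.}
Take two states and two actions, each of which switches the state, so that
$D=1$. Fix $T\ge2$ and $\delta=1/4$. One action always pays $1$. The other pays
$0$ before step $T$ and $V\in(0,1)$ from then on, so the variation is $V$. The
learner's inputs do not reveal which action is which. For one of the two
labelings it therefore starts with the bad action with probability at least
$1/2$, and then $R_T\ge1$. The right-hand side of \eqref{eq:oga}, however, tends
to $0$ as $V\to0$.

\end{document}
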